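# Anchored subsampling: Uniformly valid calibration of multiple data splitting when no observation is influential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregating a randomised test over many data splits gives a statistic with an unknown null distribution. Worst-case merging rules are conservative, while rank-transformed subsampling can lose uniform size control even in a bivariate normal model. We construct a calibration that only calls the test on subsamples and withholds an arbitrarily small fraction of the data. Its asymptotic size is controlled uniformly, up to any prescribed tolerance, provided that a single run is asymptotically pivotal and no observation is influential. No limit law for the aggregated statistic is assumed.

Our main theorem concerns regular problems, in which the law of the test given the data is asymptotically a uniformly continuous function of a normalised sum obeying a central limit theorem in a separable Banach space. With sufficiently fine tuning, and without knowing the function, the sum or the space, the method determines the sampling distribution up to local shifts and their limits. It attains the least favourable critical value among those compatible with the known marginal. This is the oracle value when only one is compatible. The number of calls does not depend on the sample size, but is exponential in the reciprocal of the withheld fraction. Neither this cost nor the influence condition can be removed in general. The results describe what is statistically possible: the constants are too large for practical use.

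## 1 Introduction

A test that splits its data at random can give different answers on the same dataset. The usual remedy is to run it many times and aggregate. Each run has a known null distribution, but the dependence between runs is unknown, and so is the null distribution of the aggregate.

Guo and Shah (2025) proposed learning this dependence from small subsamples, while using the known marginal to remove the effect of the alternative. Their rank-transformed subsampling treats the test as a black box and asymptotically matches an oracle. Its uniform size guarantee assumes that the aggregate converges uniformly over the null. Pivotality of a single run does not imply this.

**Example 1 (A nuisance sign).** Let $(X_i',X_i'')$ be iid $\mathcal N(m,I_2)$, and test whether $X'$ has mean zero. Use the sign of the mean of $X''$ on a random half of the data to orient a one-sided $Z$-test for $X'$ on the other half. The statistic is exactly standard normal under the null. When $m=(0,\theta/\sqrt n)$, its average over $L$ splits converges in law to
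$$
\frac1{L\sqrt2}\sum_{l=1}^L\operatorname{sign}(Z''+\theta+W_l'')\,(Z'-W_l'),
$$
with all variables independent standard normals.

For $\theta=0$ and $L\to\infty$ this becomes $Z'U/\sqrt2$, where $U\sim\mathrm{unif}(-1,1)$. Since
$$\mathbb P(Z'U>1)=\int_0^1\{1-\Phi(1/u)\}\,du\approx0.047,$$
the 5% critical value is below $1/\sqrt2$ for large $L$. Rank-transformed subsampling estimates this value consistently at $\theta=0$. By contiguity, it has the same limiting critical value for every $\theta$. But the signs all agree as $\theta\to\infty$. For large $L$ and $\theta$, the limiting type-I error therefore exceeds $0.15$.

The same argument applies to any method that always reproduces the oracle. This raises two questions. What is the best critical value compatible with uniform validity? Can a method attain it knowing nothing about the test except its marginal null distribution? We answer both for regular problems.

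### 1.1 Existing proposals and related literature

Merging rules that are valid under arbitrary dependence are studied by Vovk and Wang (2020). Gasparin et al. (2025) improve them for exchangeable p-values by using the order of the runs. These rules do not learn the dependence. Fava (2025) proves central limit theorems for multiple-split estimators when the fitted model converges. Ritzwoller and Romano (2023) control the randomness that remains conditionally on the data.

Classical subsampling uses a vanishing fraction of the sample (Politis and Romano, 1994). Its uniform validity is studied by Romano and Shaikh (2012). Andrews and Guggenberger (2009) analyse failures like that in Example 1 and correct them by maximising over a known family of local limit laws. Zhao (2026) studies honest critical values for simulation-based tests with nuisance parameters. In our setting the family must itself be learned from one dataset. Beran (1997) showed that bootstrap limits in locally asymptotically normal models are randomly shifted sampling laws, and the same shifts appear here. Wu (1990) studied large subsamples for approximating the distribution of statistics such as the mean.

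Two of our tools have close precedents. Lemma A.1 is a variant, for general sample spaces, of the low-influence correlation bound of Mossel (2010), and is related to reverse hypercontractivity (Mossel et al., 2013). Its proof follows the coordinatewise approach of De et al. (2016). Our first impossibility result uses rare observations, as do Bahadur and Savage (1956) and Kim and Barber (2023).

### 1.2 Main contributions and organisation of the paper

Section 2 constructs a confidence set for the sampling law of the test's conditional distribution, and derives a p-value from it. Section 3 gives three kinds of result.

1. **Validity.** Theorem 1 bounds the size in finite samples for every approximately pivotal test, in terms of the largest influence of one observation.
2. **Identification and power.** In regular problems the confidence set contracts to the closure of the family of local limit laws (Theorem 2). The test then attains the least favourable critical value (Theorem 3). A smaller limiting critical value is incompatible with validity under arbitrarily small departures from pivotality (Proposition 1).
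3. **Limits.** Theorem 4 shows that the influence condition cannot be dropped, and that the cost has the right exponential order in an explicit example.

The central step is a rigidity theorem (Theorem B.1). Gaussian behaviour on heavily overlapping subsamples, combined with independence of disjoint samples, forces the whole sampling law to be a single Gaussian shift. Section 4 gives applications and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Setup

**Notation.** We write $d$ for the metric on a compact space of diameter at most one, and $\mathcal P(\cdot)$ for the probability laws on that space. Laws carry the Wasserstein-1 metric, pairs the maximum metric, and sequences the metric $\sum_j2^{-j}d$. Put $\mathbb M=\mathcal P([0,1])$ and $F_0=\mathrm{unif}(0,1)$.

Let $T_n(x;\Omega)\in[0,1]$ be one minus the p-value of a randomised test, applied to $x\in\mathcal X^n$ with seed $\Omega$. Let $\mu_n(x)\in\mathbb M$ be its law over the seed. Permuting the input at random makes $\mu_n$ symmetric. For iid data $X=(X_1,\dots,X_n)$ from $P$, the aggregated statistic is
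$$
S_n=s(\mu_n(X)),
$$
where $s:\mathbb M\to\mathbb R$ is 1-Lipschitz. The average over all splits is an example.

Write $\Pi_{n,P}\in\mathcal P(\mathbb M)$ for the law of $\mu_n(X)$, and $\bar\Pi=\int\mu\,\Pi(d\mu)$ for the barycentre of a law $\Pi$. Thus $\bar\Pi_{n,P}$ is the marginal law of one run. Define
$$
\Delta_n(P)=d(\bar\Pi_{n,P},F_0),\qquad
\iota_n(P)=\mathbb E\max_{i\le n}d\{\mu_n(X),\mu_n(X^{(i)})\},
$$
where $X^{(i)}$ replaces $X_i$ by one further independent observation, the same for every $i$. We call $\iota_n(P)$ the *influence* of $\mu_n$, and define the influence of other symmetric statistics in the same way. It is at most $\mathbb E\max_i|T_n(X;\Omega)-T_n(X^{(i)};\Omega)|$.

We have $N\ge n$ observations. A *black-box test* accesses them only by choosing $n$-subsets $V$, possibly adaptively, and receiving independent draws from $\mu_n(X_V)$.

### 2.2 Anchored subsampling

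Fix $\delta,\varepsilon,\eta>0$ and put
$$r=\lceil\varepsilon n\rceil,\qquad k=n-r,\qquad N=n+3r.$$
The first $n+r$ observations form the main sample. From the last $2r$, draw independent uniform $r$-subsets $A_1,A_2,\dots$, called *anchors*. These stay fixed throughout.

**Summaries.** For a $k$-subset $I$ of the main sample, let
$$
h(I)=\big(\mu_n(X_{I\cup A_l})\big)_{l\ge1}\in\mathbb S:=\mathbb M^{\mathbb N}.
$$
Put $u_j=1-\varepsilon/4-\varepsilon/(4j)$ and $\ell_j=\lceil u_jk\rceil$. Given an $n$-subset $V$ of the main sample, choose a uniform pair of $k$-subsets $I,I'\subset V$ with $|I\cap I'|=\ell_j$. Let $\sigma_j(V)$ be the law of $(h(I),h(I'))$ over this choice. The summary of $V$ is
$$
\sigma(V)=(\sigma_j(V))_{j\ge1}\in\mathbb D:=\mathcal P(\mathbb S^2)^{\mathbb N}.
$$
For $Q\in\mathbb D$, let $Q_0$ be the first marginal of $Q_1$. Let $Q^\circ\in\mathcal P(\mathbb M)$ be the law of the first coordinate under $Q_0$.

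**Independence constraint.** Let $\mathcal H_n$ be the set of $Q\in\mathbb D$ with the following property. For every $g\in C(\mathbb S)$ there are $c_p\ge0$, with $\sum_pc_p\le\|g\|_\infty^2$, such that
$$
Q_j(g\otimes g)=(Q_0g)^2+\sum_{p=1}^kc_p\binom{\ell_j}{p}\Big/\binom kp\qquad\text{for all }j.\tag{1}
$$
This is the covariance formula of Hoeffding (1948). Its constant term expresses the independence of disjoint samples, although the data contain no two disjoint $k$-subsets when $\varepsilon$ is small.

**Algorithm 1 (Anchored subsampling).**

1. Draw independent uniform $n$-subsets $V_1,\dots,V_B$ of the main sample.
2. Compute Monte Carlo estimates $\hat\sigma_b$ of $\sigma(V_b)$ and $\hat\mu$ of $\mu_n(X)$. With conditional probability at least $1-\eta$, all errors must be at most $\eta$.
3. Retain every $Q\in\mathcal H_n$ within $3\eta$ of the convex hull of the $\hat\sigma_b$.
4. Set $\hat{\mathcal C}=\{\Pi:d(\Pi,Q^\circ)\le\delta\text{ for some retained }Q\}$.
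5. With $\sup\emptyset=0$, report
$$
\hat p=\sup\big\{\Pi(s\ge s(\hat\mu)-\eta):\ \Pi\in\hat{\mathcal C},\ d(\bar\Pi,F_0)\le\delta\big\}.
$$

The constraints are closed and the objective is upper semicontinuous, so $\hat p$ is measurable. Call the tuning *admissible* if
$$
\delta<1,\qquad\varepsilon\le\varepsilon_0(\delta)\le1/4,\qquad\eta\le\delta/4,\qquad B=\lceil e^{C_\eta/\varepsilon}\rceil.
$$
The constants $\varepsilon_0(\delta)$ and $C_\eta$ are chosen in Appendix A and do not depend on $n$, $T_n$ or $P$. The algorithm calls the test at most $\exp(C_\eta'/\varepsilon)$ times, for another such constant.

## 3 Theory

### 3.1 Behaviour under the null

**Theorem 1 (Validity).** *For admissible tuning, $n\ge1/\varepsilon$, and arbitrary $T_n$ and $P$,*
$$
\mathbb P_P(\Pi_{n,P}\notin\hat{\mathcal C})\le\delta+C_\eta\,\iota_n(P)^{\varepsilon/24}.
$$
*If also $\Delta_n(P)\le\delta$, then for every $\alpha\in(0,1)$,*
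$$
\mathbb P_P(\hat p\le\alpha)\le\alpha+\delta+C_\eta\,\iota_n(P)^{\varepsilon/24}.
$$

Consider any null class on which $\Delta_n$ and $\iota_n$ vanish uniformly. Letting the tuning parameters decrease slowly enough gives uniform asymptotic level $\alpha$ with $N/n\to1$. The dimension may grow, and the dependence between splits need not converge.

### 3.2 Power

**Assumption 1 (Regularity).** There are a separable Banach space $\mathbb Y$, a measurable $\varphi:\mathcal X\to\mathbb Y$ and a uniformly continuous $f:\mathbb Y\to\mathbb M$ such that, under $P$,
$$
Y_n:=n^{-1/2}\sum_{i\le n}\varphi(X_i)\to_dZ,\qquad d\{\mu_n(X),f(Y_n)\}\to_p0,
$$
where $Z$ is centred Gaussian with full support.

The algorithm knows none of $\mathbb Y$, $\varphi$ and $f$. The map $f$ need not be injective or differentiable. Define
$$
\Pi_\theta=\text{law of }f(\theta+Z),\qquad\mathcal O=\text{closure of }\{\Pi_\theta:\theta\in\mathbb Y\}.
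$$

**Theorem 2 (Identification up to a shift).** *Suppose Assumption 1 holds and the law of the data is contiguous to $P^N$. For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon$, with admissible tuning,*
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\ \mathbb P\Big\{\sup_{\Pi\in\hat{\mathcal C}}d(\Pi,\mathcal O)>2\delta\Big\}=0.
$$

A dense set of the laws $\Pi_\theta$ arise under iid sequences mutually contiguous with $P^N$. No confidence set with uniform coverage can consistently exclude these. The known marginal is what allows a test to discard them. For a closed set $\mathcal K\subset\mathcal P(\mathbb M)$, define its least favourable tail by
$$
\pi_{\mathcal K}(c)=\sup\{\Pi(s\ge c):\Pi\in\mathcal K,\ \bar\Pi=F_0\}.
$$
Worst-case calibration of $S_n$ uses $\mathcal K=\mathcal P(\mathbb M)$. The oracle uses a singleton.

**Theorem 3 (Power).** *Fix $\zeta>0$ and use admissible tuning.*

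*(i) In the setting of Theorem 2, for all sufficiently small $\delta$, and then all sufficiently small $\varepsilon$,*
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\{\hat p>\pi_{\mathcal O}(S_n-\zeta)+\zeta\}=0.
$$

*(ii) Suppose instead that $\Pi_{n,P_n}$ converges to a law with support $\mathcal M$, and that the law of the data is contiguous to $P_n^N$. For all sufficiently small $\delta$, and all admissible $\varepsilon$ and $\eta$,*
$$
\limsup_{n\to\infty}\mathbb P\{\hat p>\pi_{\mathcal P(\mathcal M)}(S_n-\zeta)+\zeta\}\le\eta.
$$

The tuning needed for power depends on the problem. Theorem 1 holds for every admissible choice.

**Corollary 1 (Oracle calibration).** *In either setting of Theorem 3, suppose that under $P$ (respectively $P_n$) the influence vanishes and $S_n$ has a continuous limiting distribution function $G$. Suppose the limit law of $\mu_n(X)$ has barycentre $F_0$, and is the only member of $\mathcal O$ (respectively $\mathcal P(\mathcal M)$) that does. Then the tuning can vary with $n$ so that $N/n\to1$ and*
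$$\hat p-\{1-G(S_n)\}\to_p0,$$
*under the null and under contiguous alternatives. It can be chosen to retain uniform asymptotic level on any given class where $\Delta_n$ and $\iota_n$ vanish uniformly.*

When several laws in $\mathcal O$ have barycentre $F_0$, each must be allowed for.

**Proposition 1 (Optimality of the critical value).** *Suppose Assumption 1 holds, $\iota_n(P)\to0$ and $N=O(n)$. Fix $\Pi\in\mathcal O$ with $\bar\Pi=F_0$, $c\in\mathbb R$ and $\zeta>0$. There are $\zeta'>0$ and laws $P_n$, with $\iota_n(P_n)\to0$ and $\lim\Delta_n(P_n)\le\zeta$, such that for any sequence of tests,*
$$
\limsup_n\mathbb P_P(S_n>c,\ \text{no rejection})\le\zeta'
\quad\Longrightarrow\quad
\liminf_n\mathbb P_{P_n}(\text{rejection})\ge\Pi(s>c)-\zeta.
$$
*If $\dim\mathbb Y<\infty$ and $\Pi$ is a limit of laws $\Pi_\theta$ with barycentre $F_0$, one can take $\Delta_n(P_n)\to0$.*

This concerns constant limiting critical values for $S_n$. A test based on another statistic may be more powerful against particular alternatives.

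### 3.3 Limits of black-box calibration

**Theorem 4.** *Suppose $\bar\Pi_{n,P}\le\kappa F_0$ as measures, with $\kappa>1$, and a black-box test rejects with probability $\beta$ under $(T_n,P)$.*

*(i) There is a pair $(T_n',P')$ with $\Delta_n=0$ under which it rejects with probability at least $\kappa^{-N/n}\beta$.*

*(ii) Suppose $N>n$ and the test uses at most $B$ distinct subsamples. Let $1-\Phi(z)=1/\kappa$ and $\zeta>0$. There is a pair with $\Delta_n=0$, and influence at most $\iota_n(P)+2\zeta^{-1}\sqrt{\log(2n)/n}$, under which it rejects with probability at least*
$$
\beta\Big[1-\Phi(z+2\zeta)-B\exp\Big\{-\frac{\zeta^2n}{4(N-n)}\Big\}\Big].
$$

## 4 Applications

### 4.1 Testing a mean

The test of Kim and Ramdas (2024) is a running example in Guo and Shah (2025), where its aggregate is seen to be non-normal. We allow observations in a separable Hilbert space, with finite second moment and covariance $\Sigma\ne0$. The null is $\mathbb EX_1=0$. For a split with test fraction $n_2/n\to q\in(0,1)$, set
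$$
T_n=\Phi\big(\sqrt{n_2}\,\langle\hat m_1,\hat m_2\rangle/\langle\hat m_1,\hat\Sigma_2\hat m_1\rangle^{1/2}\big),
$$
where $\hat m_1,\hat m_2$ are the two sample means and $\hat\Sigma_2$ is the test sample covariance.

Under the null, Assumption 1 holds on the closure of the range of $\Sigma$. Here $f(y)$ is the law of $\Phi(\langle D,D'\rangle/\langle D,\Sigma D\rangle^{1/2})$, with
$$
D=\sqrt{1-q}\,y+\sqrt q\,W,\qquad D'=\sqrt q\,y-\sqrt{1-q}\,W,\qquad W\sim\mathcal N(0,\Sigma).
$$
The approximation follows from the central limit theorem for two independent splits, as in Lemma B.1. The denominator is bounded away from zero in probability, uniformly in $y$, so $f$ is uniformly continuous on bounded sets. It tends to the point mass at 1 as $\|y\|\to\infty$, and is therefore uniformly continuous. The influence vanishes because $\max_i\|X_i\|=o_p(\sqrt n)$.

Under $\bar\Pi_\theta$, the $Z$-statistic is a standard normal plus the independent variable $\sqrt q\,\langle D,\theta\rangle/\langle D,\Sigma D\rangle^{1/2}$, where $D\sim\mathcal N(\sqrt{1-q}\,\theta,\Sigma)$. If $\bar\Pi_{\theta_i}\to F_0$, characteristic functions show that this variable vanishes in probability. Now $\langle D,\theta\rangle\ge\sqrt{1-q}\,\|\theta\|^2$ with probability at least one half, and the denominator is $O_p(1+\|\theta\|)$. Hence $\theta_i\to0$.

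Only $\Pi_0$ is therefore compatible with the marginal. Corollary 1 gives oracle calibration for every $s$ with a continuous limiting law.

### 4.2 Jointly normal splits

Suppose the influence vanishes and the $Z$-statistics from independent splits converge to a standard Gaussian sequence with common correlation $\rho\in(0,1)$. Assumption 1 is not needed, and the dimension may grow.

On the $Z$ scale, $\mathcal M$ consists of the laws $\mathcal N(y,1-\rho)$ and the point masses at $\pm\infty$. A mixture of these equals $\mathcal N(0,1)$ only if $y\sim\mathcal N(0,\rho)$. Corollary 1 again applies to every $s$ with a continuous limiting law. Validity does not depend on the joint normality being true.

### 4.3 Revisiting Example 1

Here $f(y',y'')$ is the law of $\Phi\{\operatorname{sign}(y''+W'')(y'-W')/\sqrt2\}$. This map is Lipschitz, and the influence vanishes. The members of $\mathcal O$ with barycentre $F_0$ are exactly the laws $\Pi_{(0,\theta)}$ and their limits. Algorithm 1 thus attains the least favourable tail over the nuisance mean, without being told that there is one. Proposition 1 applies with $\Delta_n(P_n)\to0$.

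### 4.4 The cost of calibration

Let $X_i\sim\mathcal N(\theta/\sqrt n,1)$ and $U=\Phi(\sqrt n\bar X)$. Fix $\varrho\in(0,1)$. Given the data, let $T_n$ have the reflected Poisson kernel density
$$
t\mapsto1+2\sum_{j\ge1}\varrho^j\cos(\pi jU)\cos(\pi jt),\qquad t\in[0,1].
$$
This density is positive and at most $\kappa=(1+\varrho)/(1-\varrho)$. By uniqueness of cosine coefficients, a mixture of these laws is uniform exactly when $U$ is uniform. For $s(\mu)=-\pi^{-1}\int\cos(\pi t)\,\mu(dt)$, the oracle is the one-sided $Z$-test.

By Theorem 3(ii), $\exp(C/\varepsilon)$ calls bring the limiting power within any prescribed amount of the oracle's, with $C$ independent of $\varepsilon$. This power is close to one for large $\theta$.

By Theorem 4(ii), any black-box test with asymptotic level $\alpha$ over pivotal problems of vanishing influence, using $\exp\{o(1/\varepsilon)\}$ subsamples, has limiting power at most $\kappa\alpha+o(1)$ as $\varepsilon\to0$. If validity is required without the influence condition, Theorem 4(i) bounds the power by $\kappa^{N/n}\alpha$, whatever the budget. Here $\kappa$ can be arbitrarily close to one.

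## 5 Discussion

For regular problems, one dataset and a black box determine the family of local limit laws needed for least favourable calibration. The same procedure remains valid outside that class when influences are small. This condition is not nested with the stability assumption of Guo and Shah, whose pointwise theorem permits influential observations.

Algorithm 1 is not a practical substitute for their method. Its constants involve covering numbers of spaces of measures, and we claim no efficiency for its optimisation step. A version based on a few moments would be of interest. We also do not know the best attainable critical value outside Assumption 1, except where Theorem 3(ii) already reaches the oracle.

## Appendix A: Proof of validity

### A.1 A correlation inequality

**Lemma A.1.** *Let $1\le r\le n$ and $\gamma=8n/r$. Let $g:\mathcal X^n\to[0,1]$ be symmetric with influence $\iota$. For every symmetric event $E$ of the iid sample $X_1,\dots,X_{n+r}$,*
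$$
\mathbb E[g(X_1,\dots,X_n)1_E]\ge\{\mathbb Eg\cdot\mathbb P(E)/2\}^\gamma-\gamma^3\iota^{1/3}.
$$

*Proof.* **Coupling.** Independently for each $i\le n$, with probability $r/(2n)$ let $O_i$ consist of $X_i$ and a fresh observation, in random order. Otherwise let $O_i=X_i$. For square-integrable $\phi$,
$$\operatorname{var}\mathbb E[\phi(X_i)\mid O_i]=\{1-r/(4n)\}\operatorname{var}\phi(X_i).$$
Functions of $X_i$ and of $O_i$ therefore have absolute correlation at most $1-1/\gamma$.

Let $G$ be the event that at most $r$ fresh observations were used. Markov's inequality gives $\mathbb P(G)\ge1/2$. On $G$, complete the sample to size $n+r$ from an independent iid reserve. Given $G$, the completed sample is iid. Let $E'$ be the event that $G$ holds and this sample lies in $E$. By symmetry, $E'$ depends only on the $O_i$ and the reserve. Moreover,
$$\mathbb P(E')\ge\mathbb P(E)/2,\qquad\mathbb E[g1_{E'}]\le\mathbb E[g1_E].$$

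Let $\mathcal F_i$ be generated by the reserve and $(X_j,O_j)_{j\le i}$. Put $M_i=\mathbb E[g\mid\mathcal F_i]$ and $M_i'=\mathbb P(E'\mid\mathcal F_i)$.

**One step.** Condition on $\mathcal F_{i-1}$. Write $x,y$ for the current values of these martingales and $\xi,\chi$ for their increments. The increments are centred functions of $X_i$ and $O_i$ respectively. For $\lambda\in(0,1]$, set
$$\xi'=\xi1_{|\xi|\le\lambda^2},\qquad\chi'=\chi1_{|\chi|\le\lambda},\qquad p=\mathbb P(|\xi|>\lambda^2).$$
With $D_1=(x+\xi)^\gamma-x^\gamma$ and $D_2=(y+\chi)^\gamma-y^\gamma$, the increment of $(MM')^\gamma$ is $y^\gamma D_1+x^\gamma D_2+D_1D_2$.

Taylor's theorem for small increments and convexity for large ones give
$$
D_1\ge\gamma x^{\gamma-1}\xi+\tfrac12\gamma(\gamma-1)x^{\gamma-2}\xi'^2-\tfrac16\gamma^3\lambda\xi^2,
$$
and likewise for $D_2$. Also
$$
|D_1D_2-\gamma^2(xy)^{\gamma-1}\xi'\chi'|\le1_{|\xi|>\lambda^2}+\tfrac12\gamma^3\lambda(\xi^2+\chi^2).
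$$
This is immediate when $|\xi|>\lambda^2$, and follows from Taylor's theorem when neither increment is truncated. In the remaining case, $|D_1D_2|\le\gamma^2|\xi\chi|\le\gamma^2\lambda\chi^2$.

Since $|\mathbb E\xi'|\le p$, the correlation bound gives
$$\mathbb E\xi'\chi'\ge-(1-1/\gamma)\|\xi'\|_2\|\chi'\|_2-p.$$
By the arithmetic-geometric mean inequality, the two quadratic terms contribute at least $\gamma(\gamma-1)(xy)^{\gamma-1}\|\xi'\|_2\|\chi'\|_2$. The expected increment is thus at least
$$
-\gamma^3\lambda\,\mathbb E(\xi^2+\chi^2)-2\gamma^2p.\tag{2}
$$

**Summation.** Let $\tau$ be the first $i$ with $|M_i-M_{i-1}|>\lambda^2$. We have
$$|M_i-M_{i-1}|\le\mathbb E\big[\max_j|g(X)-g(X^{(j)})|\,\big|\,X_1,\dots,X_i\big],$$
so Doob's inequality gives $\mathbb P(\tau\le n)\le\iota/\lambda^2$. Each martingale has total variance at most $1/4$. Summing (2) up to $\tau\wedge n$, and using $(M_nM_n')^\gamma\le g1_{E'}$, yields
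$$
\mathbb E[g1_{E'}]\ge\mathbb E(M_0M_0')^\gamma-\gamma^3\lambda/2-(2\gamma^2+1)\iota/\lambda^2.
$$
Apply Jensen's inequality to the first term. Take $\lambda=\iota^{1/3}$, or let $\lambda\to0$ if $\iota=0$, and use $\gamma\ge8$. ∎

### A.2 The convex hull of the summaries

**Lemma A.2.** *Let $\sigma:\mathcal X^n\to\mathbb D$ be symmetric with influence $\iota$. For $V_b$ as in Algorithm 1, and a constant $K_\eta$ depending only on $\eta$,*
$$
\mathbb P\big\{d(\mathbb E\sigma,\operatorname{conv}\{\sigma(X_{V_b})\}_{b\le B})>2\eta\big\}\le K_\eta(B^{-\varepsilon/16}+\iota^{\varepsilon/24}).
$$

*Proof.* Partition $\mathbb D$ into $K$ Borel cells of diameter at most $\eta/2$. Call a cell heavy if $\sigma(X)$ falls in it with probability at least $\eta/K$. For a heavy cell $C$, put $g=\{1-2d(\sigma,C)/\eta\}_+$. Then $\mathbb Eg\ge\eta/K$, and $g$ has influence at most $2\iota/\eta$.

Let $U$ be the average of $g$ over all $n$-subsets of the main sample, and let $E=\{U\le B^{-1/2}\}$. By symmetry, $\mathbb E[g1_E]=\mathbb E[U1_E]\le B^{-1/2}$. Lemma A.1, with $8\le\gamma\le8/\varepsilon$, gives
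$$
\mathbb P(E)\le(2K/\eta)\{B^{-\varepsilon/16}+(6/\eta)\iota^{\varepsilon/24}\}.
$$
Outside $E$, the conditional probability that $g$ vanishes on every $V_b$ is at most $e^{-\sqrt B}\le B^{-1/2}$.

A union bound now shows that, outside an event of the stated probability, every point of every heavy cell is within $\eta$ of some $\sigma(X_{V_b})$. The other cells have total mass at most $\eta$. Move the law of $\sigma(X)$ to the nearest observed summary. By convexity of the metric, its mean moves by at most $2\eta$. ∎

### A.3 Proof of Theorem 1

Condition on the anchors, including their values, and let $\bar\sigma$ be the conditional mean of $\sigma(V_1)$. Its $j$th entry is the law of $(h(I),h(I'))$ for iid samples sharing $\ell_j$ observations.

In the Hoeffding decomposition of $g(h(I))$, let $c_p$ be the total variance of the terms of order $p$. Exactly $\binom{\ell_j}p$ of these $\binom kp$ terms are shared with $g(h(I'))$. Orthogonality gives (1), so $\bar\sigma\in\mathcal H_n$.

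Coupling the choices of $I,I'$ shows that the conditional influence of $\sigma$ has expectation at most $2\iota_n(P)$. Choose $C_\eta\ge2K_\eta$ large enough that $K_\eta B^{-\varepsilon/16}\le\eta$. By Lemma A.2 and Jensen's inequality, step 2 succeeds and $\bar\sigma$ is retained with probability at least $1-2\eta-C_\eta\iota_n(P)^{\varepsilon/24}$.

Next, $\bar\sigma^\circ$ is the conditional law of $\mu_n$ given $r$ of its inputs. For $g:\mathbb M\to[0,1]$, the variable $\bar\sigma^\circ g$ has mean $\Pi_{n,P}g$. By the Hoeffding decomposition, its variance is at most $r/(4n)\le\varepsilon/2$. Take a uniform $\delta/4$-net, of size $K'$, of the 1-Lipschitz functions from $\mathbb M$ to $[0,1]$. Chebyshev's inequality gives
$$\mathbb P\{d(\bar\sigma^\circ,\Pi_{n,P})>\delta\}\le2K'\varepsilon/\delta^2.$$
This is at most $\delta/4$ for $\varepsilon\le\varepsilon_0(\delta):=\delta^3/(8K')$, which proves the first claim.

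On the same events, $\Delta_n(P)\le\delta$ implies
$$\hat p\ge\Pi_{n,P}(s\ge S_n).\tag{3}$$
The right side is a valid p-value, which proves the second claim. ∎

**Number of calls.** Keep the first $J_0$ anchors and overlaps, where $2^{-J_0}\le\eta/8$, and replace the remaining coordinates by constants. This costs at most $\eta/4$. Estimate each required $\mu_n$ from enough seeds that its expected error is at most $\eta/8$. This changes each pair law by at most $\eta/4$.

By compactness, the empirical law of $m$ independent estimated pairs has expected error at most $\eta/4$ once $m$ exceeds a constant depending on $\eta$. By the bounded differences inequality, the error exceeds its mean by $\eta/4$ with probability at most $e^{-m\eta^2/8}$. A union bound shows that $O_\eta(B\log B)$ calls suffice for step 2.

## Appendix B: Proofs of power results

### B.1 A rigidity theorem

Let $Z$ be centred Gaussian with full support in $\mathbb Y$. A pair has *variance $t$ and covariance $e$*, for $0\le e\le t$, if it has the law of
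$$(\sqrt eZ_0+\sqrt{t-e}\,Z_1,\ \sqrt eZ_0+\sqrt{t-e}\,Z_2),$$
where the $Z_i$ are independent copies of $Z$.

We use the following standard facts (Bogachev, 1998). There are $\psi_i\in\mathbb Y^*$, generating the Borel $\sigma$-field, such that the $\psi_i(Z)$ are independent standard normals. For finitely supported $w$, put $\theta_w=\sum_iw_i\mathbb E[\psi_i(Z)Z]$. These vectors are dense in $\mathbb Y$. The density of $Z+\theta_w$ relative to $Z$ is
$$
\mathcal E_w=\exp\Big(\sum_iw_i\psi_i-|w|^2/2\Big)=\sum_\beta w^\beta\mathrm{He}_\beta/\beta!.
$$
The normalised Hermite polynomials $\mathrm{He}_\beta/\sqrt{\beta!}$ in the $\psi_i$ form an orthonormal basis of $L^2(Z)$.

For bounded $G$, put $\mathsf K_tG(y)=\mathbb EG(y+\sqrt tZ)$. The function $w\mapsto\mathsf K_tG(\theta_w)$ is entire in any finite set of coordinates. Write $\partial^\beta\mathsf K_tG$ for its derivatives at zero. For a pair $(W,W')$ with variance $t$ and covariance $e$, Mehler's formula reads
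$$
\mathbb EG(W)G'(W')=\sum_\beta e^{|\beta|}\,\partial^\beta\mathsf K_tG\;\partial^\beta\mathsf K_tG'/\beta!.\tag{4}
$$
Finally, uniqueness of Laplace transforms and martingale convergence give:

(U) If $G\mathcal E_w$ is integrable with mean zero for every $w$, then $G(Z)=0$ almost surely.

**Theorem B.1 (Rigidity).** *Let $(\tau_y)_{y\in\mathbb Y}$ be a jointly continuous action of $(\mathbb Y,+)$ on a compact metric space $\mathfrak F$. Let $F$ be a random element of $\mathfrak F$ and $v\in(0,1)$. For $u\in[v,1]$, define*
$$R_u(g,g')=\mathbb E\,g(\tau_\xi F)\,g'(\tau_{\xi'}F),$$
*where $(\xi,\xi')$ is independent of $F$, with variance $1-v$ and covariance $u-v$. Let $\nu$ be the law of $\tau_\xi F$.*

*Suppose that distinct $u_j\in(v,1)$ converge to a point of $(v,1)$. Suppose that for every $g\in C(\mathfrak F)$ there are summable $c_p\ge0$ with*
$$
R_{u_j}(g,g)=(\nu g)^2+\sum_{p\ge1}c_pu_j^p\qquad\text{for all }j.\tag{5}
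$$
*Then $\nu$ is the law of $\tau_ZF^*$ for some fixed $F^*\in\mathfrak F$.*

*Proof.* Write
$$\tau_yg=g\circ\tau_y,\qquad\mathsf K_tg=\mathbb E\,\tau_{\sqrt tZ}\,g,\qquad H_g(y)=\nu(\tau_yg).$$
Then $\mathsf K_tH_g=H_{\mathsf K_tg}$. By compactness and joint continuity, $\mathsf K_tg\to g$ uniformly as $t\to0$. Thus $\mathcal D=\bigcup_{0<t<1-v}\mathsf K_tC(\mathfrak F)$ is a dense linear subspace of $C(\mathfrak F)$.

**Step 1: continuation to zero overlap.** By (4), applied conditionally on $F$, the function $u\mapsto R_u(g,g)$ is analytic on $(v,1)$ and continuous on $[v,1]$. Hence (5) holds throughout $[v,1]$. Polarisation gives
$$R_u(g,g')=\sum_{p\ge0}c_p(g,g')u^p,$$
with positive semidefinite bilinear forms $c_p$. They satisfy
$$c_0(g,g')=\nu g\cdot\nu g',\qquad\sum_{p\ge0}c_p(g,g')=\nu(gg').$$
By Cauchy–Schwarz, $\sum_p|c_p(g,g')|\le\|g\|_\infty\|g'\|_\infty$. We use this series to define $R_u$ for all $|u|\le1$.

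**Step 2: the coefficients.** Let $(W,W')$ have variance $t<1-v$ and covariance $e$. For $v\le u\le1-t$,
$$
\mathbb E\,R_u(\tau_Wg,\tau_{W'}g')=R_{u+e}(\mathsf K_tg,\mathsf K_tg').
$$
Indeed, both sides translate $F$ by a pair with variance $1-v+t$ and covariance $u-v+e$. Both sides are analytic in $u\in(-1,1-t)$, so they also agree at $u=0$:
$$
\mathbb EH_g(W)H_{g'}(W')=R_e(\mathsf K_tg,\mathsf K_tg').
$$
Expand the left side by (4) and compare powers of $e\in[0,t]$. It follows that for all $g,g'\in\mathcal D$,
$$
c_p(g,g')=\sum_{|\beta|=p}\partial^\beta H_g\,\partial^\beta H_{g'}/\beta!.\tag{6}
$$

**Step 3: an isometry.** For $g\in\mathcal D$, define $Jg=\sum_\beta(\partial^\beta H_g)\mathrm{He}_\beta/\beta!$. By (6), this series converges in $L^2(Z)$ and
$$
\mathbb E[Jg\cdot Jg']=\nu(gg').\tag{7}
$$
The Taylor series of $w\mapsto H_g(\theta_w)$ gives
$$
\mathbb E\,Jg(Z+\theta_w)=\mathbb E[Jg\cdot\mathcal E_w]=\nu(\tau_{\theta_w}g).\tag{8}
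$$
By continuity, $J$ extends linearly to $C(\mathfrak F)$, and (7) and (8) remain true. From (8) and (U) we obtain $J1=1$ and
$$
J(\tau_{\theta_w}g)=(Jg)(\cdot+\theta_w)\quad\text{almost surely}.\tag{9}
$$

**Step 4: the isometry preserves products.** By (9), (7) and (8), in that order,
$$
\mathbb E[Jg\cdot Jg'\cdot\mathcal E_w]
=\mathbb E[J(\tau_{\theta_w}g)\,J(\tau_{\theta_w}g')]
=\nu(\tau_{\theta_w}(gg'))
=\mathbb E[J(gg')\,\mathcal E_w].
$$
All these integrals converge absolutely, so (U) gives $J(gg')=Jg\cdot Jg'$. In particular $\mathbb E(Jg)^{2p}=\nu(g^{2p})$ for every $p$. Hence $|Jg|\le\|g\|_\infty$ almost surely.

Take a countable dense unital subalgebra of $C(\mathfrak F)$ over the rationals. For almost every $z$, the map $g\mapsto Jg(z)$ on this subalgebra extends to a continuous unital homomorphism $C(\mathfrak F)\to\mathbb R$. It is therefore evaluation at a point $\Psi(z)\in\mathfrak F$. The map $\Psi$ is measurable, and $\Psi(Z)\sim\nu$ by (8).

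By (9), $\Psi(Z+\theta_w)=\tau_{\theta_w}\Psi(Z)$ almost surely for each $w$. So $z\mapsto\tau_{-z}\Psi(z)$ is almost surely invariant under each shift $\theta_w$. Applying (U) to centred continuous functions of this map shows that it equals a constant $F^*$ almost surely. Thus $\Psi(Z)=\tau_ZF^*$. ∎

### B.2 Proof of Theorem 2

Put $v=1-\varepsilon$ and $Y(I)=n^{-1/2}\sum_{i\in I}\varphi(X_i)$. For $a\in\mathbb Y^{\mathbb N}$, let $f_a(y)=(f(y+a_l))_l\in\mathbb S$. Define $\Gamma_a(y)\in\mathbb D$ to have as its $j$th entry the law of
$$(f_a(y+\xi),f_a(y+\xi')),$$
where $(\xi,\xi')$ has variance $v(1-v)$ and covariance $v(u_j-v)$. Uniform continuity of $f$ makes $\Gamma$ jointly continuous, and continuous in $a$ uniformly over $y$.

**Lemma B.1.** *Under $P$, the sequence $a^{(n)}=(Y(A_l))_l$ converges in law to a sequence that is almost surely dense in $\mathbb Y$. For each $b$,*
$$d\{\sigma(V_b),\Gamma_{a^{(n)}}(vY(V_b))\}\to_p0.$$

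*Proof.* Take finitely many of the random index sets and apply the central limit theorem to the cells of their Venn diagram. Their sums converge jointly to Gaussian elements, with covariances given by the limiting intersection sizes divided by $n$.

The anchors therefore converge to $(\sqrt{\varepsilon/2}\,(Z_0+Z_l))_l$. This sequence is almost surely dense because $Z$ has full support.

Now draw two independent pairs $(I,I')$ with overlap $\ell_j$ from $V_b$. Each residual pair
$$(Y(I)-vY(V_b),\ Y(I')-vY(V_b))$$
has limiting variance $v(1-v)$ and covariance $v(u_j-v)$. In the limit, the two residual pairs, $Y(V_b)$ and the anchor sequence are mutually independent. Also $d\{h(I),f_{a^{(n)}}(Y(I))\}\to_p0$, by Assumption 1.

For $g\in C(\mathbb S^2)$, let $m_g$ be its integral under the $j$th entry of $\Gamma_{a^{(n)}}(vY(V_b))$. Then $\mathbb E\{\sigma_j(V_b)g-m_g\}^2$ is the expected product of $g(h(I),h(I'))-m_g$ over the two pairs. In the limit the factors are conditionally independent and centred, so this expectation tends to zero. A countable dense set of $g$ completes the proof. ∎

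Define $\mathcal H_\infty$ as in (1), with the sum replaced by $\sum_{p\ge1}c_pu_j^p$. The binomial ratios converge to $u_j^p$ and are at most $(\ell_j/k)^p$. Passing to coordinatewise convergent subsequences of $(c_p)$ shows that $\mathcal H_\infty$ is closed, and that it contains every limit point of any sequence $Q^n\in\mathcal H_n$. By compactness,
$$\sup_{Q\in\mathcal H_n}d(Q,\mathcal H_\infty)\to0.\tag{10}$$

Let $\mathcal O_v$ be the closure of the laws of $f(\theta+\sqrt vZ)$, for $\theta\in\mathbb Y$.

**Lemma B.2.** *If $a$ is dense in $\mathbb Y$ and $Q\in\mathcal H_\infty\cap\overline{\operatorname{conv}}\,\Gamma_a(\mathbb Y)$, then $Q^\circ\in\mathcal O_v$.*

*Proof.* Let $\mathfrak F$ be the closure of $f_a(\mathbb Y)$ in $\mathbb S$. The translates of $f$ share a modulus of continuity, and $a$ is dense. Each element of $\mathfrak F$ is therefore the restriction to $a$ of a unique function $F:\mathbb Y\to\mathbb M$ with that modulus. Convergence in $\mathfrak F$ is pointwise convergence of these functions. It follows that $\tau_yF=F(\cdot+y)$ is a jointly continuous action on $\mathfrak F$. Obtaining this action is the purpose of the anchors.

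The law of $(\tau_\xi F,\tau_{\xi'}F)$ is continuous in $F$, and $\mathcal P(\mathfrak F)$ is compact. Hence there is one random $F\in\mathfrak F$ such that each $Q_j$ is the law of $(\tau_\xi F,\tau_{\xi'}F)$, with $(\xi,\xi')$ independent of $F$ and distributed as in the definition of $\Gamma$.

Continuous functions on $\mathfrak F$ extend to $\mathbb S$, so membership of $\mathcal H_\infty$ gives (5). Apply Theorem B.1 with $\sqrt vZ$ in place of $Z$. Then $Q^\circ$ is the law of $F^*(a_1+\sqrt vZ)$ for some $F^*\in\mathfrak F$. Since $F^*$ is a pointwise limit of translates of $f$, this law lies in $\mathcal O_v$. ∎

*Proof of Theorem 2.* By uniform continuity, for small $\varepsilon$ every member of $\mathcal O_v$ is within $\delta/2$ of $\mathcal O$. Let $E_\eta$ be the set of $a\in\mathbb Y^{\mathbb N}$ for which some $Q\in\mathbb D$ satisfies
$$
d(Q,\mathcal H_\infty)\le\eta,\qquad d(Q,\operatorname{conv}\Gamma_a(\mathbb Y))\le5\eta,\qquad d(Q^\circ,\mathcal O_v)\ge\delta/2.
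$$
These sets are closed and decrease as $\eta\downarrow0$. By compactness and Lemma B.2, their intersection contains no dense sequence. Lemma B.1 and the portmanteau theorem give
$$\lim_{\eta\to0}\limsup_n\mathbb P_P(a^{(n)}\in E_\eta)=0.$$

Fix $\eta$, and hence $B$. With probability at least $1-\eta-o(1)$, every $\hat\sigma_b$ is within $2\eta$ of $\Gamma_{a^{(n)}}(\mathbb Y)$. By (10), for large $n$ every retained $Q$ then satisfies the first two inequalities defining $E_\eta$. If $a^{(n)}\notin E_\eta$, it must violate the third, and so $\hat{\mathcal C}$ lies within $2\delta$ of $\mathcal O$.

This proves the theorem under $P$. Under contiguity, for each $\zeta>0$ there is $\zeta'>0$ such that events with limiting upper probability at most $\zeta'$ under $P^N$ have limiting upper probability at most $\zeta$ under the contiguous laws. The general case follows. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

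Let $\mathcal K$ be closed. We first claim that, for small $\delta$, every $\Pi$ with $d(\Pi,\mathcal K)\le6\delta$ and $d(\bar\Pi,F_0)\le\delta$ satisfies
$$
\Pi(s\ge c-\delta)\le\pi_{\mathcal K}(c-\zeta)+\zeta\qquad\text{for all }c\in s(\mathbb M).\tag{11}
$$
Otherwise take counterexamples with $\delta_i\to0$, $\Pi_i\to\Pi$ and $c_i\to c$. Then $\Pi\in\mathcal K$ and $\bar\Pi=F_0$. The portmanteau theorem gives
$$\limsup_i\Pi_i(s\ge c_i-\delta_i)\le\Pi(s\ge c-\zeta/2).$$
The right side is at most $\pi_{\mathcal K}(c_i-\zeta)$ for large $i$, a contradiction.

When step 2 succeeds, $s(\hat\mu)-\eta\ge S_n-\delta$. Part (i) now follows from (11) and Theorem 2.

For part (ii), the nonnegative variable $\int d(\mu,\mathcal M)\,\sigma(V_b)^\circ(d\mu)$ has expectation $\int d(\mu,\mathcal M)\,\Pi_{n,P_n}(d\mu)\to0$ under $P_n$. So, with probability tending to one, every $\sigma(V_b)^\circ$ is within $\eta$ of the convex set $\mathcal P(\mathcal M)$. The same holds under contiguous laws. The map $Q\mapsto Q^\circ$ is affine and 4-Lipschitz. When step 2 succeeds, $\hat{\mathcal C}$ is therefore within $\delta+17\eta\le6\delta$ of $\mathcal P(\mathcal M)$. Apply (11). ∎

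For Corollary 1, the least favourable tail equals $1-G$. Theorem 3 and uniform continuity of $G$ give the upper bound on $\hat p$. Since $\Delta_n\to0$ and $\iota_n\to0$, inequality (3) and Pólya's theorem give the lower bound, outside an event of limiting probability at most $\delta$. Choose fixed tunings whose errors and $\varepsilon$ tend to zero, and move through them slowly enough that Theorem 1 also gives the required uniform level. Convergence in probability passes to contiguous alternatives. ∎

## Appendix C: Proofs of lower bounds

*Proof of Proposition 1.* The vectors $\theta_w$ are dense and $\theta\mapsto\Pi_\theta$ is continuous. We can therefore choose $\theta=\theta_w$ with
$$d(\bar\Pi_\theta,F_0)\le\zeta,\qquad\Pi_\theta(s>c)\ge\Pi(s>c)-\zeta/2.$$
The central limit theorem in Assumption 1 implies that $\sum_iw_i\psi_i(\varphi(X_1))$ is centred and square-integrable. Let $P_n$ be the point at $n^{-1/2}$ on a path through $P$ that is differentiable in quadratic mean with this score. Samples of size $O(n)$ from $P_n$ and from $P$ are mutually contiguous.

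By Le Cam's third lemma (van der Vaart and Wellner, 1996, §3.10), $Y_n\to_d\theta+Z$ under $P_n$. Hence $\Pi_{n,P_n}\to\Pi_\theta$. The influence is the expectation of a bounded variable that vanishes in probability under $P$, so $\iota_n(P_n)\to0$.

By contiguity, a sufficiently small $\zeta'$ ensures that $\limsup_n\mathbb P_{P_n}(S_n>c,\text{ no rejection})\le\zeta/2$. Since $\liminf_n\mathbb P_{P_n}(S_n>c)\ge\Pi_\theta(s>c)$, the bound follows. In finite dimension every $\theta$ is some $\theta_w$, which gives the last assertion. ∎

*Proof of Theorem 4.* Attach iid labels $U_i$ to the observations, independently of their values. Let $\omega(U_V)\in[0,1]$ be a symmetric weight with mean $\bar\omega\le1/\kappa$. Define a new test by its conditional law
$$
\mu_n'=\omega(U_V)\,\mu_n(X_V)+\{1-\omega(U_V)\}\,\frac{F_0-\bar\omega\,\bar\Pi_{n,P}}{1-\bar\omega}.
$$
The last factor is a probability measure, and the new marginal law is exactly $F_0$.

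Run the black-box test against the original $T_n$. Its queries and its decision are independent of the labels. If $\omega=1$ on every queried set, the run against the new test can be coupled to be identical.

(i) Take uniform labels and $\omega(U_V)=1\{\max_{i\in V}U_i\le\kappa^{-1/n}\}$. With probability $\kappa^{-N/n}$, all weights equal one.

(ii) Take standard normal labels and put $G_V=n^{-1/2}\sum_{i\in V}U_i$. Let
$$\omega(U_V)=\min\{1,(G_V-z)_+/\zeta\}.$$
The influence increases by at most
$$\zeta^{-1}n^{-1/2}\,\mathbb E\max_{i\le n}|U_i-U_{n+1}|\le2\zeta^{-1}\sqrt{\log(2n)/n}.$$
With $V_0=\{1,\dots,n\}$, each difference $G_V-G_{V_0}$ is centred normal with variance at most $2(N-n)/n$. All queried weights equal one if $G_{V_0}\ge z+2\zeta$ and none of the queried differences is below $-\zeta$. Conditioning on the original run and applying a union bound gives the result. ∎
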